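# The Value of Knowing the Hypothesis in Adversarially Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin and Lai studied the minimax error of a binary test against an adversary who knows the true hypothesis and moves a sample by at most $\delta$. We ask how far this error can be lowered when the adversary does not know the hypothesis. We take $N$ i.i.d. samples from one of two equally likely, strictly positive distributions on $\{1,\dots,n\}$, attacked separately in disjoint groups of size $m$, and we allow randomized tests. For fixed $m$, the minimax error converges to one of the numbers $0,\frac14,\frac13,\frac38,\dots$ or to $\frac12$, and we identify which. We then let $m$ grow, assuming that the inequalities which let an informed adversary force error $\frac12$ hold strictly. The uninformed adversary catches up at the sharp threshold $m\sim(\log N)/E^*$, where $E^*$ is a single-letter exponent, possibly infinite, that exceeds the Chernoff information. In Jin and Lai's first example with $\delta=2$, the limiting error falls from $\frac12$ to exactly $\frac13$ for all $m\le0.37\log N$.**

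***Index Terms*—minimax problem, hypothesis testing, hypothesis-unaware adversary, method of types**

## I. Introduction

A test can be defeated by small changes to its input. Jin and Lai [1] modeled this as a game in which an adversary moves a sample by at most $\delta$ before the detector sees it. They exhibited a saddle point and found the optimal attack when the Bayes decision regions are two intervals. They also observed that a modest $\delta$ often makes the two attacked distributions identical, so that no number of samples helps. Their adversary is *hypothesis-aware*: it uses one channel under $\mathcal H_0$ and another under $\mathcal H_1$. It is thus given the very fact that the detector is trying to learn.

This paper measures what that knowledge is worth. For aware adversaries, the minimax error is an optimal transport cost [3], [4], and the many-sample game is analyzed in [5], [6]. Less is known about unaware adversaries. Jin and Lai treat them in the one-sample model in [2]. Pan, Li and Tan [7] bound sequential error exponents against them, under a constraint that keeps the attacked hypotheses separated. If the two types of error are maximized separately, awareness makes no difference, as noted for channel discrimination in [8]. We keep the average error criterion of [1] and study the regime in which an aware adversary wins completely. To our knowledge, the many-sample value against an unaware adversary has not been determined there.

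We obtain two main results for strictly positive probability mass functions (PMFs) and equal priors. First, if the samples are attacked in disjoint groups of fixed size $m$, the minimax error converges to $\frac12(1-1/\kappa_m)$. Here $\kappa_m$ is the length of the longest chain of attacks in which each attack under $\mathcal H_1$ imitates the next under $\mathcal H_0$. Dropping awareness can therefore improve the value $\frac12$, but never to less than $\frac14$.

Second, one might expect a large fixed $m$ to restore the value $\frac12$, since each group can then guess the hypothesis almost surely. This is false in general, because the detector can count rare groups. Under the strict inequalities (4) below, we find the critical group size $(\log N)/E^*$ and characterize when $E^*$ is finite. For all but countably many limits of $(\log N)/m$, we also confine the asymptotic error to one step of the staircase or between two adjacent steps.

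The chain argument is related to Cover's problem of picking the larger of two numbers [9] and to randomized coordinated attack [10]. The floor $\frac14$ is familiar from symmetrizable arbitrarily varying channels [11]. We also use the method of types [12].

Section II sets up the game. Section III treats fixed group sizes, and Section IV treats growing ones. Section V works out examples, and Section VI concludes.

## II. Problem Formulation

Let $p_0\ne p_1$ be strictly positive PMFs on $[n]=\{1,\dots,n\}$, and let $\delta\ge1$ be an integer. The hypotheses are equally likely. Under $\mathcal H_h$, there are $N=mL$ i.i.d. samples from $p_h$, divided into $L$ groups of size $m$.

Let $\mathcal A_m$ be the compact convex set of channels from $[n]^m$ to itself that change no coordinate by more than $\delta$. An *attack* $\alpha\in\mathcal A_m^L$ assigns a channel to each group. The channels act independently and are the same under both hypotheses. A decision rule $t:[n]^N\to[0,1]$ gives the probability of choosing $\mathcal H_1$ from the attacked data. We study

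$$V(m,N)=\min_t\max_\alpha\ \tfrac12\big(1-\mathbb E_{1,\alpha}t+\mathbb E_{0,\alpha}t\big).\tag{1}$$

The value is unchanged if $\alpha$ may be drawn at random, secretly and independently of the hypothesis and the data. Logarithms are natural, and we put

$$\varphi(k)=\tfrac12\left(1-\tfrac1k\right),\qquad\varphi(\infty)=\tfrac12 .$$

For a PMF $u$ on $[n]$, let $F_u$ be its distribution function on the integers. Write $u\to s$, and call $s$ an *output* of $u$, if $uA=s$ for some $A\in\mathcal A_1$. Write $u\sim v$ if $u$ and $v$ have a coupling with $|X-X'|\le2\delta$. An *$m$-type* is a PMF whose entries are multiples of $1/m$. The following facts are standard.

**Lemma 1:** We have

$$u\to s\iff F_u(x-\delta)\le F_s(x)\le F_u(x+\delta)\quad\forall x,\tag{2}$$

$$u\sim v\iff F_u(x-2\delta)\le F_v(x)\le F_u(x+2\delta)\quad\forall x.\tag{3}$$

Both relations are symmetric. A finite family of PMFs has a common output if and only if its members are pairwise related by $\sim$. If the members are $m$-types, the output can be chosen to be an $m$-type.

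*Proof:* The inequalities are clearly necessary, and the quantile coupling shows that they suffice. PMFs with a common output are pairwise related. Conversely, for a pairwise related family, take $F_s(x)=\max_uF_u(x-\delta)$ for $x<n$. ∎

Thus an aware adversary can make the hypotheses identical exactly when $p_0\sim p_1$. Section IV uses the strict form of this condition:

$$F_{p_h}(x)<F_{p_{1-h}}(x+2\delta),\qquad h=0,1,\quad 1\le x<n-2\delta.\tag{4}$$

## III. Minimax Analysis for a Fixed Group Size

We begin with a bound for each player. Write $p_h^m$ for the law of one group.

**Lemma 2:**

(a) Let $A_1,\dots,A_k\in\mathcal A_m$. If $p_1^mA_j$ and $p_0^mA_{j+1}$ are within total variation distance $\tau$ for each $j<k$, then $V(m,N)\ge\varphi(k)-L\tau/2$.

(b) Let $Z$ be a statistic of the attacked data with values in a normed space. Suppose each attack $\alpha$ has points $z_0(\alpha),z_1(\alpha)$ with $\Pr_{h,\alpha}(\|Z-z_h(\alpha)\|>\epsilon)\le\beta$ for $h=0,1$. Call a sequence of attacks *linked* if $\|z_1(\alpha_j)-z_0(\alpha_{j+1})\|\le2\epsilon$ for all consecutive terms. If there is no linked sequence of length $k+1$, then $V(m,N)\le\varphi(k)+2\beta$.

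*Proof:* (a) Let attack $j$ apply $A_j$ to every group. For any $t$ we have $\mathbb E_{1,j}t-\mathbb E_{0,j+1}t\le L\tau$, and hence

$$\sum_{j=1}^k(\mathbb E_{1,j}t-\mathbb E_{0,j}t)\le1+(k-1)L\tau.$$

Some term is at most $1/k+L\tau$.

(b) Let $R(z)$ be the greatest length of a linked sequence whose last attack $\alpha'$ satisfies $\|z-z_1(\alpha')\|\le\epsilon$. Put $R(z)=0$ if there is none, and use the rule $t=R(Z)/k$.

If $\|z-z_0(\alpha)\|\le\epsilon$ and $\|z'-z_1(\alpha)\|\le\epsilon$, then appending $\alpha$ shows that $R(z')\ge R(z)+1$. Independent copies of $Z$ under the two hypotheses satisfy both conditions with probability at least $1-2\beta$. Therefore

$$\mathbb E_{1,\alpha}t-\mathbb E_{0,\alpha}t\ge(1-2\beta)/k-2\beta\ge1/k-4\beta.\qquad∎$$

A *chain* of length $k$ is a sequence $A_1,\dots,A_k\in\mathcal A_m$ with

$$p_1^mA_j=p_0^mA_{j+1},\qquad 1\le j<k.\tag{5}$$

For each $k$, this is a linear feasibility problem. Let $\kappa_m\in\{1,2,\dots,\infty\}$ be the supremum of the chain lengths.

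**Theorem 1:** For fixed $p_0,p_1,\delta,m$, there is $c>0$ such that for all $N=mL$,

$$\varphi(\kappa_m)\le V(m,N)\le\varphi(\kappa_m)+4n^me^{-cN}.$$

Moreover, $\kappa_m\ge2$ if and only if $p_0\sim p_1$, and $\kappa_m=\infty$ if and only if $p_0^mA=p_1^mA$ for some $A\in\mathcal A_m$.

*Proof:* The lower bound is Lemma 2(a) with $\tau=0$. The upper bound is trivial if $\kappa_m=\infty$.

Otherwise, let $Z$ be the empirical PMF of the $L$ attacked groups, with the maximum norm. Its mean is $z_h(\alpha)=p_h^m\bar A$, where $\bar A\in\mathcal A_m$ is the average of the channels in $\alpha$. By compactness of $\mathcal A_m$, for some $\epsilon>0$ independent of $L$ there is no linked sequence of length $\kappa_m+1$. Hoeffding's inequality gives $\beta=2n^me^{-2L\epsilon^2}$, and Lemma 2(b) applies.

If $p_0\sim p_1$, moving each sample to a common output gives a chain of length two. Conversely, the first coordinate in (5) supplies a common output.

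If $p_0^mA=p_1^mA$, repeating $A$ gives chains of every length. Conversely, the average $\bar A$ of a chain of length $k$ satisfies

$$p_1^m\bar A-p_0^m\bar A=(p_1^mA_k-p_0^mA_1)/k.$$

Any limit point as $k\to\infty$ equalizes the hypotheses. ∎

When $\kappa_m<\infty$, the laws $p_0^m\bar A$ and $p_1^m\bar A$ are uniformly separated, so a detector that knows $\alpha$ has vanishing error. Hence, for $2\le\kappa_m<\infty$ and large $N$, the minimum and maximum in (1) cannot be exchanged as they are in [1]. The adversary needs a secret random index $j$ shared by all groups.

## IV. Derivation of the Critical Group Size

Put $d_h(u)=D(u\|p_h)$ and

$$\ell(u)=d_1(u)-d_0(u)=\sum_xu(x)\log\frac{p_0(x)}{p_1(x)}.$$

Let $P_h(u)$ be the probability under $\mathcal H_h$ that an unattacked group has $m$-type $u$. There are at most $M=(m+1)^n$ such types, and [12, Ch. 11] gives

$$M^{-1}e^{-md_h(u)}\le P_h(u)\le e^{-md_h(u)},\qquad P_0(u)=e^{m\ell(u)}P_1(u).\tag{6}$$

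In a chain, the $\mathcal H_0$-mass of a type $u$ must be imitated by the $\mathcal H_1$-mass of some type $v_1$ in the preceding attack. That type brings $\mathcal H_0$-mass of its own, which must be imitated one attack earlier, and so on. This suggests two definitions.

A *$0$-cover* of a PMF $u$, of length $j\ge0$, is a sequence of PMFs $v_1,\dots,v_j$ such that $u,v_1,\dots,v_j$ have a common output and

$$d_1(v_i)+\sum_{l<i}\ell(v_l)^+\le d_0(u),\qquad 1\le i\le j.\tag{7}$$

The cover is *strict* if all these inequalities are strict.

A *$0$-partner* of $u$ is a PMF $v\sim u$ with $d_1(v)\le d_0(u)$ and $\ell(v)\le0$.

Exchanging the hypotheses defines $1$-covers and $1$-partners. Let $c_h(u)$ be one plus the supremum of the lengths of $h$-covers of $u$. Define $c_h^\circ(u)$ in the same way using strict covers. Set

$$\begin{aligned}K(r)&=\min\{c_h(u):d_h(u)<r\},\\K^\circ(r)&=\min\{c^\circ_h(u):0<d_h(u)\le r\},\\E^*&=\inf\{d_h(u):u\text{ has no }h\text{-partner}\}.\end{aligned}\tag{8}$$

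Both $u$ and $h$ vary in (8), and an empty set gives $\infty$.

**Theorem 2:** Assume (4). Let $m\to\infty$ and $(\log N)/m\to r\in[0,\infty]$. Then

$$\varphi(K^\circ(r))\le\liminf V(m,N)\le\limsup V(m,N)\le\varphi(K(r)).\tag{9}$$

The upper bound holds even without (4). Under (4), we also have the following.

(a) $K^\circ(r)\ge K(r')-1$ for all $r'>r$, and $K^\circ(\infty)\ge K(\infty)-1$.

(b) If $r<E^*$ or $E^*=\infty$, then $V(m,N)\to\frac12$. If $r>E^*$, then $K(r)<\infty$, so $\limsup V(m,N)<\frac12$.

Since $K$ is monotone, (a) places the bounds in (9) on equal or adjacent steps, except possibly at the countably many jumps of $K$. The proof has three steps.

### A. Step 1: Bounding the error from above

Suppose $k=K(r)<\infty$. By symmetry, we may assume that some $u$ with $d_0(u)<r$ has no $0$-cover of length $k$. Fix $\rho$ with $d_0(u)<\rho<r$, and put $\theta=e^{-m\rho}$.

Given its type, an unattacked group is uniform on the type class under both hypotheses. An attack therefore determines a single stochastic matrix $a(v,s)$, the probability that input type $v$ becomes output type $s$, averaged over the groups. If $a(v,s)>0$, then $v\to s$.

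The fraction $\hat Q(s)$ of attacked groups of type $s$ has mean

$$Q_h(s)=\sum_vP_h(v)a(v,s)$$

and variance at most $Q_h(s)/L$. By Chebyshev's inequality,

$$|\hat Q(s)-Q_h(s)|\le\tfrac12\max\{Q_h(s),\theta\}\quad\text{for all }s,$$

except with probability at most $\beta=4M/(L\theta)\to0$. We apply Lemma 2(b) with the maximum norm, $\epsilon=\log2$, and

$$Z(s)=\log\max\{\hat Q(s),\theta\},\qquad z_h(s)=\log\max\{Q_h(s),\theta\}.$$

It remains to exclude linked sequences of length $k+1$ for large $m$.

Suppose they exist for infinitely many $m$. Number their attacks backwards as $0,1,\dots,k$, with matrices $a_i$ and means $Q^i_h$. Linking gives

$$Q_1^i(s)\ge\tfrac14Q_0^{i-1}(s)\quad\text{whenever }Q_0^{i-1}(s)>4\theta.\tag{10}$$

Choose $m$-types $u_m$ converging to $u$, and choose $s$ with $a_0(u_m,s)\ge1/M$. Then $Q_0^0(s)\ge e^{-m(d_0(u)+o(1))}>4\theta$.

For $i=1,2,\dots$, let $v_i$ maximize $P_1(v)a_i(v,s)$. As long as (10) applies, this maximum is at least $Q_0^{i-1}(s)/(4M)$. Then $v_i\to s$, and (6) gives

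$$e^{-md_1(v_i)}\ge\frac{Q_0^{i-1}(s)}{4M},\qquad Q_0^i(s)\ge e^{m\ell(v_i)}\frac{Q_0^{i-1}(s)}{4M}.$$

If $\ell(v_l)>0$ for all $l<i$, induction yields

$$Q_0^{i-1}(s)\ge\exp\Big(-m\Big[d_0(u)-\sum_{l<i}\ell(v_l)+o(1)\Big]\Big)>4\theta.$$

So (10) applies again, and the $i$th inequality of (7) holds up to $o(1)$. At the first $i$ with $\ell(v_i)\le0$, we stop and repeat $v_i$ in all remaining positions.

In either case, $u_m,v_1,\dots,v_k$ have the common output $s$, and (7) holds up to $o(1)$. A convergent subsequence gives a $0$-cover of $u$ of length $k$, a contradiction. This proves the upper bound in (9).

### B. Step 2: Comparing covers with strict covers

From now on in this section, assume (4). We first construct an auxiliary channel.

Let $\nu$ be either marginal of the uniform law on $B=\{(x,x')\in[n]^2:|x-x'|\le2\delta\}$. For small $\epsilon>0$, the two PMFs $(p_h-\epsilon\nu)/(1-\epsilon)$ still satisfy (4), so they have a coupling on $B$. Restoring the uniform part gives a coupling of $p_0$ and $p_1$ with support exactly $B$. Let $W$ be its channel, so that $p_0W=p_1$. Then

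$$uW\sim u,\qquad d_1(uW)<d_0(u)\quad\text{for }u\ne p_0.\tag{11}$$

Indeed, equality in the data processing inequality would force $u/p_0$ to be constant on each set $\{x:|x-x'|\le2\delta\}$, and hence on $[n]$.

**Lemma 3:** Let $u\ne p_h$. If $u$ has an $h$-partner, then $c_h^\circ(u)=\infty$. Otherwise $c_h(u)<\infty$ and $c_h^\circ(u)\ge c_h(u)-1$.

*Proof:* Take $h=0$, and suppose first that $u$ has no partner. On the compact set $\{v\sim u:d_1(v)\le d_0(u)\}$, we then have $\ell\ge\eta$ for some $\eta>0$. Every member of a cover lies in this set. Hence a cover of length $j$ has $(j-1)\eta\le d_0(u)$, and deleting its first member leaves a strict cover.

Now let $v$ be a partner. Put $w=uW$, $g=d_0(u)-d_1(w)>0$ and $v_\epsilon=(1-\epsilon)v+\epsilon w$. By convexity,

$$v_\epsilon\sim u,\qquad d_1(v_\epsilon)\le d_0(u)-g\epsilon,\qquad\ell(v_\epsilon)^+\le|\ell(w)|\epsilon.$$

The support $\Gamma$ of $w$ consists of all symbols within $2\delta$ of the support of $u$. It contains the support of $v$. There are two cases.

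1) *$v$ vanishes somewhere on $\Gamma$.* Then $d_1(v_\epsilon)$ has right derivative $-\infty$ at $0$. For any $j$ and sufficiently small $\epsilon>0$,
$$d_1(v_\epsilon)+j|\ell(w)|\epsilon<d_1(v)\le d_0(u).$$
So $j$ copies of $v_\epsilon$ form a strict cover.

2) *$v$ is positive on $\Gamma$.* We claim that $v_\epsilon\sim v_{\epsilon'}$ for all small $\epsilon,\epsilon'$. We need $F_{v_\epsilon}(x)\le F_{v_{\epsilon'}}(x+2\delta)$ for $1\le x<n$. If $x+1\in\Gamma$, this follows from $F_v(x)<F_v(x+2\delta)$. If $x+1\notin\Gamma$, then $F_u(x-2\delta)=F_u(x+2\delta)$, and (3) gives $F_{v_\epsilon}(x)=F_{v_{\epsilon'}}(x)$. This proves the claim. Now choose small $\epsilon_1,\dots,\epsilon_j>0$ with $g\epsilon_i>|\ell(w)|\sum_{l<i}\epsilon_l$. By Lemma 1, $v_{\epsilon_1},\dots,v_{\epsilon_j}$ is a strict cover. ∎

Note that $p_{1-h}$ is an $h$-partner of $p_h$. Parts (a) and (b) of Theorem 2 therefore follow from Lemma 3 and (9).

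### C. Step 3: Constructing the adversary

Fix an integer $k$ with $2\le k\le K^\circ(r)$. We construct $k$ channels to which Lemma 2(a) applies with $L\tau\to0$.

By (4) and positivity, there is a relatively open set $U$ of PMFs that contains $p_0$ and $p_1$ and whose members are pairwise related by $\sim$. By Lemma 1, the $m$-types in $U$ have a common output $m$-type $s^*$.

**Lemma 4:** There are $\eta>0$ and $\rho>r$ (with $\rho=\infty$ if $r=\infty$) such that the following holds for large $m$. Every $m$-type $u\notin U$ with $d_h(u)\le\rho$ has an $h$-cover of length $k-1$, consisting of $m$-types, with slack at least $\eta$ in every inequality.

*Proof:* Each PMF $u$ in the compact set $\{d_h\le r\}\setminus U$ has a strict cover $v_1,\dots,v_{k-1}$, with some common output $s$. Let $u'$ be an $m$-type near $u$.

Round $F_s(x)$ down to a multiple of $1/m$ and clip it to $[F_{u'}(x-\delta),F_{u'}(x+\delta)]$. This defines an $m$-type $s'$. Likewise, round $F_{v_i}(x)$ down and clip it to $[F_{s'}(x-\delta),F_{s'}(x+\delta)]$, defining $v_i'$. By (2), $s'$ is a common output of $u'$ and all the $v'_i$.

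No distribution function moves by more than $\|F_u-F_{u'}\|_\infty+1/m$. By continuity, a fixed positive slack survives for all $u'$ in a neighborhood of $u$ and all large $m$. Finitely many such neighborhoods cover $\{d_h\le r\}\setminus U$. If $r<\infty$, compactness shows that they also cover $\{d_h\le\rho\}\setminus U$ for some $\rho>r$. ∎

Choose $\rho'\in(r,\rho)$, or $\rho'=\infty$ if $r=\infty$. Put $d=\min\{d_0,d_1\}$, and call an $m$-type $u$ *active* if $u\notin U$ and $d(u)\le\rho'$. We build stochastic matrices $a_1,\dots,a_k$ on $m$-types by assigning fractions of their rows to outputs. A set of assignments is *balanced* if, for every $j<k$ and every output, its $\mathcal H_1$-mass in $a_j$ equals its $\mathcal H_0$-mass in $a_{j+1}$.

*1) The basic operation.* Suppose that fractions $y_1,\dots,y_k\in[0,1]$ of row $u$ are to be assigned in $a_1,\dots,a_k$, and that

$$e_j(y):=y_{j+1}P_0(u)-y_jP_1(u)\ge0,\qquad 1\le j<k.$$

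Take a $0$-cover of $u$ from Lemma 4, with a common output $m$-type $s$, and assign these fractions to $s$. Define

$$w_1=e_{k-1}(y),\qquad w_i=e_{k-i}(y)+w_{i-1}e^{m\ell(v_{i-1})},\quad 2\le i<k.$$

In $a_{k-i}$, assign the fraction $w_i/P_1(v_i)$ of row $v_i$ to $s$. This contributes mass $w_i$ under $\mathcal H_1$ and $w_ie^{m\ell(v_i)}$ under $\mathcal H_0$. The recursion says exactly that the operation is balanced. By (6) and the slack in (7), the borrowed fractions satisfy

$$0\le\frac{w_i}{P_1(v_i)}\le\frac{kP_0(u)}{P_1(v_i)}\exp\Big(m\sum_{l<i}\ell(v_l)^+\Big)\le kMe^{-m\eta}.\tag{12}$$

If instead all $e_j(y)\le0$, we exchange the hypotheses, reverse the order of the matrices, and use a $1$-cover.

*2) Assigning the active types.* Put $\gamma=1/(8k)$. We process the active types in decreasing order of $d$, using at most two operations for each. By (12), at most $2kM^2e^{-m\eta}$ is ever borrowed from one row, and this is less than $\gamma$ for large $m$. When $u$ is reached, its unassigned fractions therefore satisfy $y_j\in[1-\gamma,1]$.

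If $P_1(u)\le(1-\gamma)P_0(u)$, then all $e_j(y)\ge0$, and one operation assigns the rest of row $u$. The case $P_0(u)\le(1-\gamma)P_1(u)$ is symmetric.

Otherwise, both probabilities lie in $[(1-\gamma)P,P]$, where $P$ is the larger one. Put $y'_j=j/(2k)\le y_j$. Then

$$e_j(y')\ge\frac{1-(j+1)\gamma}{2k}P\ge\tfrac72\gamma P,\qquad e_j(y)\le\big(1-(1-\gamma)^2\big)P\le2\gamma P.$$

Thus $e_j(y')\ge0\ge e_j(y-y')$. We assign $y'$ using a $0$-cover and $y-y'$ using a $1$-cover.

Whenever an $h$-cover is used, $d_h(u)\le d(u)+O(1/m)\le\rho$, so Lemma 4 applies. Its members have $d(v_i)\le d_h(u)-\eta<d(u)$ for large $m$. Hence we borrow only from types in $U$ and from active types not yet processed, and no row is overdrawn.

*3) Assigning the other types.* Send the rest of every row in $U$ to $s^*$. Leave the inactive types outside $U$ unchanged.

Compare the output type law of $a_j$ under $\mathcal H_1$ with that of $a_{j+1}$ under $\mathcal H_0$. Away from $s^*$, only the unchanged types contribute to their difference. By (6), that part has $\ell_1$ norm at most $\tau=Me^{-m\rho'}$. Both laws have total mass one, so their difference at $s^*$ is also at most $\tau$. Their total variation distance is thus at most $\tau$. We have $L\tau\to0$ because $\rho'>r$, or because $\tau=0$ when $r=\infty$.

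*4) Passing from types to channels.* Given a group of type $u$, draw $s$ from $a_j(u,\cdot)$. Sort the group, breaking ties uniformly at random, and replace its $i$th smallest entry by the $i$th smallest entry of a sequence of type $s$. Since $u\to s$, no entry moves by more than $\delta$.

The attacked group is exchangeable, so it is uniform given its type. The bound $\tau$ therefore also holds for the laws of the groups. Lemma 2(a) gives $\liminf V(m,N)\ge\varphi(k)$, which completes the proof of Theorem 2. ∎

### D. The exponent $E^*$

Products of chains are chains, so $\kappa_1\le\kappa_m\le\kappa_{jm}$. Letting $j\to\infty$, with $N$ growing fast enough, Theorem 1 and the upper bound in (9) give

$$\kappa_1\le\kappa_m\le K(\infty)\quad\text{for every }m.\tag{13}$$

This does not require (4).

**Corollary 1:** Assume (4), fix $\epsilon\in(0,1)$, and let $N\to\infty$. If $E^*<\infty$, then

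$$\begin{aligned}m\ge(1+\epsilon)(\log N)/E^*&\implies V(m,N)\to\tfrac12,\\m\le(1-\epsilon)(\log N)/E^*&\implies\limsup V(m,N)<\tfrac12.\end{aligned}$$

If $E^*=\infty$, then $V(m,N)\to\frac12$ whenever $m\to\infty$.

*Proof:* Pass to a subsequence on which either $m$ is constant, or $m\to\infty$ and $(\log N)/m$ converges in $[0,\infty]$. Use Theorem 1 and (13) in the first case, and Theorem 2 in the second. ∎

Let $C=\min_v\max\{d_0(v),d_1(v)\}>0$ be the Chernoff information. For $S\subseteq[n]$, let $S^{2\delta}$ be the set of symbols within $2\delta$ of $S$.

**Proposition 1:** Assume (4). Then $E^*>C$. Moreover, $E^*=\infty$ if and only if, for $h=0,1$, all $S\subseteq[n]$ and all $\lambda\ge0$,

$$p_h(S)\le\sum_{x\in S^{2\delta}}p_{1-h}(x)\left(\frac{p_{1-h}(x)}{p_h(x)}\right)^{\lambda}.\tag{14}$$

*Proof:* If $u$ has no $0$-partner, then (11) forces $\ell(uW)>0$, so $d_1(uW)\ge C$. The last inequality also holds at any limit $u$ of such PMFs. It implies $u\ne p_0$, and then (11) gives $d_0(u)>C$. Compactness and symmetry yield $E^*>C$.

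For the second claim, take $h=0$ and put $g_\lambda=p_1^{1+\lambda}p_0^{-\lambda}$. Let

$$f(v,\lambda)=d_1(v)+\lambda\ell(v)=\sum_xv(x)\log\frac{v(x)}{g_\lambda(x)}.$$

A PMF $u$ has a $0$-partner exactly when $\min_{v\sim u}\sup_{\lambda\ge0}f(v,\lambda)\le d_0(u)$. The function $f$ is continuous, convex in $v$ on a compact convex set, and affine in $\lambda$. The minimax theorem [13] therefore lets us exchange the minimum and the supremum.

If (14) holds, the max-flow min-cut theorem gives a channel $W_\lambda$ with steps at most $2\delta$ and $p_0W_\lambda\le g_\lambda$. Then $f(uW_\lambda,\lambda)\le D(uW_\lambda\|p_0W_\lambda)\le d_0(u)$, so every $u$ has a partner.

Conversely, for nonempty $S$, a partner $v$ of $u=p_0(\cdot\mid S)$ is supported on $S^{2\delta}$. The log-sum inequality gives

$$-\log g_\lambda(S^{2\delta})\le f(v,\lambda)\le d_0(u)=-\log p_0(S).\qquad∎$$

A group's maximum likelihood guess is wrong with probability $e^{-mC+o(m)}$. For $C<r<E^*$, the adversary thus reaches error $\frac12$ even though polynomially many groups would guess wrongly.

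The case $\lambda=0$ of (14) is the aware condition $p_0\sim p_1$. If $p_0>p_1$ on the first $2\delta+1$ symbols, then (14) fails for $S=\{1\}$ and large $\lambda$. So in the two-region setting of [1], under (4), a region of strict inequality with more than $2\delta$ symbols makes logarithmic groups necessary.

## V. Numerical Results

The first example is the pair from [1]:

$$p_0=\tfrac1{103}[9,10,20,29,13,7,3,5,3,4],\qquad p_1=\tfrac1{103}[8,7,3,8,6,16,20,21,7,7].$$

For $m=1$, the limiting errors are exactly as follows.

| $\delta$ | $\kappa_1$ | $\lim_N V(1,N)$ | Aware adversary forces $\frac12$ |
|---|---|---|---|
| 1 | 1 | 0 | no |
| 2 | 3 | 1/3 | yes |
| 3 | $\infty$ | 1/2 | yes |

We verify the table with masses in units of $1/103$. For $\delta=1$, we have $F_{p_0}(4)=68>48=F_{p_1}(6)$, so $p_0\not\sim p_1$. For $\delta=3$, send symbols $1,2,3,6,7$ to $4$, send $5$ to $4$ with probability $5/7$, and send everything else to $7$. This equalizes the hypotheses.

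For $\delta=2$, let $A_2$ map $(1,\dots,10)$ to $(3,3,5,6,7,4,5,6,8,8)$. Then

$$p_0A_2=[0,0,19,7,23,34,13,7,0,0],\qquad p_1A_2=[0,0,15,16,23,29,6,14,0,0].$$

By (2), $p_1\to p_0A_2$ and $p_0\to p_1A_2$. Thus $A_2$ is the middle of a chain of length three.

For the converse, let $u$ be the point mass at $10$, so that $d_1(u)=\log(103/7)$. Any $v\sim u$ is supported on $\{6,\dots,10\}$. Put $\xi=1-v(10)$, and let $H$ denote binary entropy. The likelihood ratios and the log-sum inequality give

$$-\ell(v)\ge\log\tfrac74+\xi\log\tfrac{64}{49},$$

$$d_0(v)\ge\log103-H(\xi)-(1-\xi)\log4-\xi\log18\ge\log\tfrac{103}{22}.$$

A $1$-cover of length three would require $-\ell(v_1)-\ell(v_2)\le\log\frac{22}7$. This forces $\xi\le\log\frac{352}{343}\big/\log\frac{64}{49}<0.1$ for $v_1$. But then $d_0(v_1)>\log103-1.87>d_1(u)$, which violates the first cover inequality.

Hence $K(r)\le3$ for $r>\log(103/7)$, and (13) gives $\kappa_m=3$ for all $m$. Since $1/0.37>\log(103/7)$, the subsequence argument of Corollary 1 shows that

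$$V(m,N)\to\tfrac13\quad\text{whenever }N\to\infty\text{ with }m\le0.37\log N.$$

Condition (4) holds here, so a sufficiently large multiple of $\log N$ restores the value $\frac12$.

The second example shows that every step $\varphi(k)$ occurs. Let $G$ be an integer random variable with $\Pr(G=z)\propto b^{|z|}$, where $0<b<1$. For an integer $\Delta\ge1$, put $\mu_0=2\delta+1$, $\mu_1=\mu_0+\Delta$ and $n=\mu_1+2\delta$. Let $p_h$ be the law of $G+\mu_h$ clipped to $[1,n]$. We claim that

$$\kappa_m=1+\lfloor2\delta/\Delta\rfloor\quad\text{for every }m.$$

The overshoot at either end has the same geometric law under both hypotheses. The adversary can therefore resample it, add an integer $\sigma$ with $|\sigma|\le\delta$, and clip again. The shifts $\sigma=-\delta,-\delta+\Delta,\dots$ form a chain of the claimed length.

Conversely, let $u$ be the point mass at $1$, so that $d_0(u)=\log((1+b)b^{-2\delta})$. Every $v\sim u$ has $\ell(v)=\Delta\log(1/b)$ and $d_1(v)\ge\log((1+b)b^{-\Delta})$. A $0$-cover of length $j$ thus requires $j\Delta\le2\delta$, and (13) proves the claim.

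Finally, $E^*$ can be infinite. Take $\delta=1$, $p_0=\frac14[1+a,1,1,1-a]$ with $0<a<1$, and let $p_1$ be its reversal. Condition (4) holds. For $S=\{1\}$ or $S=\{4\}$, the two middle symbols alone verify (14). For every other nonempty $S$, we have $S^{2\delta}=[4]$, and the right side of (14) is at least one by Jensen's inequality.

## VI. Conclusion

For strictly positive PMFs and equal priors, an unaware adversary acting on disjoint groups of fixed size forces limiting error exactly $\frac12(1-1/\kappa_m)$. Under (4), it matches the aware adversary once the group size passes $(\log N)/E^*$, or once $m\to\infty$ if $E^*=\infty$. We have not determined the limit when the two bounds in (9) differ, nor the critical group size when $p_0\sim p_1$ but (4) fails.
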